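# Landing Graphs for a Short Proof of Recursive Reach in JEPA Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical planner can score a subgoal by where its lower level will land. He et al. prove that, with calibrated predictions and exact search, $K$ such levels of $M$ subgoals each extend a horizon of $H$ steps to a reach of $HM^K$, at a cost per decision linear in $K$. We give a simpler proof. Draw an edge from each latent to every latent at which a planner can land. One lemma shows that an exact planner of horizon $m$ raises the graph of whatever it controls to the $m$-th power. The reach is then a product of exponents, with both directions and all levels settled together. We also prove the separation from flat planning, the cost bound and the extension to stochastic landings, all with the original constants. The proofs invoke no outside result.

## 1. Introduction

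A planner built on a latent world model rolls candidate actions forward and keeps those that end nearest the goal [2]. Its range is short, and an accurate model alone does not lengthen it [1].

RS-JEPA, the hierarchy of He et al. [5], gives each upper level a *self-model* that predicts the landing of the level below. Their main theorem, Recursive reach, shows that the range then grows exponentially with depth. The proof is an induction on the radius and has four steps. A descent on plan length handles Level 0. Stepping stones on a shortest path, each reached by the induction hypothesis, supply a plan at the next level. A second descent, on the number of subgoals, shows that this level arrives. A count of steps gives the converse.

We observe that the argument shortens if it tracks *where a level can land* in place of how far it can reach. A world model maps a latent and a command to a latent, and so does a planner whose commands are goals. Every level is therefore the same operation on such maps, and that operation needs to be analyzed only once.

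This paper contributes:

- A **graph-power lemma** for a single planner, with no assumption on how well the level below follows its commands (Sec. 3.2).
- A **complete proof of recursive reach**, covering Theorem 1 of [5] and both formal statements behind it, their Theorem S1 and Proposition S3 (Sec. 3.3).

## 2. Related Work

**Hierarchical Latent Planning.** HWM [11] plans with latent world models at several time scales, and RS-JEPA [5] replaces the upper models with self-models. The theorem, its setting, the separating example and the cost count are due to He et al., whose proof is the only earlier one we know. Supplementary Sec. B compares the two proofs.

**Outcome Models and Composition.** Treating a controller as one action of a coarser process is the idea behind options [10]. Silver and Ciosek [9] compose option models into further option models, including by repeated squaring. Sub-goal trees [7] cover paths of up to $2^k$ steps at depth $k$, as in classical repeated squaring for reachability. HRAC [12] shows that, for an optimal worker in a deterministic environment, a distant subgoal can be replaced by one within the worker's horizon, which is close to one implication of our lemma. We apply this compositional view to a planner that replans under a budget and scores by latent distance.

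**Arrival Guarantees.** That a replanning controller arrives because the tail of an optimal plan remains available is standard in variable-horizon predictive control [8], and He et al. use it twice. Exponential potentials for tail bounds appear in Hoeffding [6] and Hajek [4]. We use each technique once and claim neither as new.

## 3. Method

### 3.1. Setting

Dynamics are deterministic, and the world model $P_0$ is perfect. Level 0 searches over at most $H$ actions. Each level $k\ge1$ searches over at most $M$ subgoals, hands the first to the level below and replans, for at most $M$ calls. We write $\Lambda_k(z,g)$ for the latent at which the level-$k$ planner $\pi_k$ stops when it pursues $g$ from $z$.

The self-model of level $k$ is *calibrated* if it equals $\Lambda_{k-1}$. Search is *exact* if it returns a shortest plan among those predicted to end nearest the goal.

### 3.2. Landing Graphs

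For a map $F$ from a latent and a command to a latent, let $G(F)$ be the directed graph with edges $z\to F(z,u)$. The power $G^m$ joins $z$ to every latent at most $m$ edges away. If $\Lambda$ is the landing map of an exact planner of horizon $m$ over $F$, then

$$G(\Lambda)=G(F)^m, \tag{1}$$

and the edges of this graph are exactly the start–goal pairs that the planner solves (Lemma S1). The reason is that every pursuit is a walk of at most $m$ edges, and a pursuit of a goal that close follows a shortest path.

### 3.3. Planning Radius Analysis

Level 0 plans over $P_0$ and level $k$ plans over $\Lambda_{k-1}$, so Eq. (1) gives

$$G(\Lambda_K)=\Big(\cdots\big(G(P_0)^{H}\big)^{M}\cdots\Big)^{M}=G(P_0)^{HM^K}. \tag{2}$$

This is the reach claim of the theorem below. Full definitions and proofs are in supplementary Sec. A.

**Theorem 1** (Recursive reach, He et al. [5]). *Under calibration and exact search, $\pi_K$ reaches precisely the goals within control distance $r=HM^K$. If each upper level searches $N$ candidates for $I$ iterations, and Level 0 searches $N_0$ candidates for $I_0$ iterations, the number of model evaluations per decision is at most*

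$$KNIM+N_0I_0H. \tag{3}$$

*Whenever these budgets realize exact search, reach $r$ is attained at this cost. In some environments, a flat planner that scores by latent distance needs horizon at least $r$ to match this reach, and hence at least $N_fI_f\,r$ evaluations with search budget $(N_f,I_f)$.*

At equal samples per search, the ratio of the two costs is $\Omega(r/\log r)$. Geometric growth persists under random landings if successful calls make enough progress to offset the misses (Proposition S1).

## 4. Ablation Study

The lemma shows which hypotheses matter.

**Tie Rule.** The preference for short plans cannot be dropped. If the goal is one step away and $m\ge2$, the plan "wait, then step" ends at the goal. A planner that keeps selecting it and executes only its first command never moves. Bansal et al. [3] report such procrastination in a learned controller.

**World Model.** A perfect $P_0$ is needed only to identify the bottom graph. Replace Level 0 by any controller with a deterministic landing map $F$, even one that misses its subgoals. By the lemma, $K\ge1$ calibrated exact levels above it solve exactly the pairs in $G(F)^{M^K}$.

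**Horizons and Metric.** Horizons $M_1,\dots,M_K$ give reach $HM_1\cdots M_K$ by the same calculation. The lemma uses the latent distance only through the fact that the goal is its unique minimizer.

## 5. Conclusion

An exact planner raises the graph below it to a power, and recursive reach follows by multiplying exponents.

**Limitations.** The original proof is already short. Our simplification lies in the reach argument and in a direct proof of the stochastic bound, while the separation and the cost count follow [5]. As in [5], it is a hypothesis that a depth-independent search budget realizes exact search. We do not treat their separate theorem on self-improvement.

# Supplementary Material

## A. Formal Analysis

Theorem S1 below is the formal version of Theorem 1 and corresponds to Theorem S1 of [5]. Proposition S1 corresponds to their Proposition S3.

### A.1. Setting

**Systems.** Latents form a set $\mathcal Z\subset\mathbb R^d$. A *system* is a map $F:\mathcal Z\times U\to\mathcal Z$, where $U$ is a set of commands. Its graph $G(F)$ has the edges $z\to F(z,u)$. The graph $G^m$ has an edge $z\to z'$ when $G$ has a walk of at most $m$ edges, possibly none, from $z$ to $z'$. The walks of at most $ab$ edges are the concatenations of at most $b$ walks of at most $a$ edges, so $(G^a)^b=G^{ab}$.

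**Planners.** A *plan* is a sequence of between $1$ and $m$ commands. Its *energy* is the $\ell_1$ distance from its endpoint under $F$ to the goal. Until it stands at the goal or has spent its budget, an *exact planner of horizon $m$ over $F$* repeats two steps:

1. Select a shortest plan among those of least energy.
2. Execute a nonempty prefix of it that fits in the remaining budget.

Fixed rules settle remaining ties and the prefix length. The budget is $m$ commands unless stated otherwise. The final latent $\Lambda(z,g)$ of a pursuit of $g$ from $z$ defines the *landing map* $\Lambda$, which is itself a system with command set $\mathcal Z$.

**The Exact Setting.** He et al. assume deterministic dynamics $P_0$ with a null action, a single goal, zero arrival tolerance and no uncertainty penalty. Every latent is available as a subgoal, self-models are calibrated and search is exact. In the terms above:

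- $\pi_0$ is an exact planner of horizon $H$ over $P_0$.
- For $k\ge1$, $\pi_k$ is an exact planner of horizon $M$ over $\Lambda_{k-1}$. It executes one command, a *call*, per search.

A *flat planner* is an exact planner over $P_0$. The control distance $D(z,g)$ is the distance in $G(P_0)$. The *radius* of a planner is the supremum of the integers $\rho$ such that it solves every pair with $D\le\rho$.

**Cost.** A search of horizon $m$ with $N$ candidates and $I$ iterations is charged $NIm$ evaluations. A *decision* is a Level-0 replan, and it is charged for all searches since the previous decision. A call whose subgoal is the current latent counts as one idle replan. This case is left implicit in [5], and the convention changes no landing.

### A.2. Landing Graphs

**Lemma S1** (Graph power). *Let $\Lambda$ be the landing map of an exact planner of horizon $m$ over any system $F$. For all $z,g\in\mathcal Z$, the following are equivalent.*

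*(a) $z\to g$ is an edge of $G(F)^m$.*

*(b) $\Lambda(z,g)=g$.*

*(c) $z\to g$ is an edge of $G(\Lambda)$.*

*The implication from (a) to (b) also holds under any larger budget.*

*Proof.* (a)⇒(b). While the distance to $g$ in $G(F)$ lies between $1$ and $m$, the plans of least energy are those that end at $g$, so the selected plan is a shortest path to $g$. Executing $q$ of its commands lowers both the distance and the remaining budget by $q$. The distance starts no larger than the budget, so it reaches $0$.

(b)⇒(c). This is the definition of $G(\Lambda)$.

(c)⇒(a). A pursuit of any goal is a walk of at most $m$ edges in $G(F)$. ∎

### A.3. Recursive Reach

**Theorem S1** (Reach, separation and cost). *Assume the exact setting and put $r=HM^K$.*

*(i) $\Lambda_K(z,g)=g$ if and only if $D(z,g)\le r$.*

*(ii) Let the environment be a path $s_0,\dots,s_r$ with moves between neighbors, embedded as $s_i=ie_1$ for $i<r$ and $s_r=-e_1$. Then $\pi_K$ solves every pair. A flat planner of horizon $H_f<r$ fails to reach $s_r$ from $s_0$ under every budget, although their latent distance is $1$. Its radius is at most $H_f$, with equality whenever its budget allows $H_f$ steps.*

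*(iii) A decision of $\pi_K$ costs at most $KNIM+N_0I_0H$, and (i) holds at this cost whenever these search budgets realize exact search. A flat planner that solves every pair on the path costs at least $N_fI_f\,r$. For fixed $H$ and $M\ge2$ and equal samples per search, the ratio is $\Omega(r/\log r)$.*

The proviso on the budget in (ii) is implicit in [5], since a planner cannot travel farther than its budget.

*Proof.* (i) The equivalence of (a) and (c), applied at each level, gives $G(\Lambda_K)=G(P_0)^{HM^K}$. By the equivalence of (b) and (c), the edges of this graph are the pairs with $\Lambda_K(z,g)=g$.

(ii) The path has diameter $r$, so $\pi_K$ solves every pair by (i). Let the flat planner pursue $s_r$ from $s_i$ with $i+H_f<r$. Every plan ends at some $s_j$ with $j<r$ and has energy $j+1$. The selected plan therefore moves straight down or stays at $s_0$, and the index never rises. So the planner fails from $s_0$, and also from $s_{r-H_f-1}$, which is at control distance $H_f+1$. With a budget of at least $H_f$, it solves every pair with $D\le H_f$ by Lemma S1.

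(iii) A search at level $k\ge1$ is followed by a call, which either opens with a search at level $k-1$ or is an idle decision. The levels searched between two decisions thus strictly decrease, so each level searches at most once. Summing their costs gives the bound, and if the searches are exact, (i) applies.

By (ii), the flat planner needs $H_f\ge r$, so it pays at least $N_fI_f\,r$. With $NI=N_0I_0=N_fI_f$, the ratio is at least

$$\frac{r}{M\log_M(r/H)+H}=\Omega(r/\log r). \qquad ∎$$

### A.4. Stochastic Landings

Now let each landing be random, with a law determined by the level, the start and the goal. Arrival means entering the $\varepsilon$-ball around the goal, and $D(z,g)$ is the least number of steps in which this is possible. Let $S_k(\rho)$ be the infimum of the arrival probability of $\pi_k$ over pairs with $D\le\rho$. Let $r_k^\delta$ be the supremum of the integers $\rho$ with $S_k(\rho)\ge1-\delta$.

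**Proposition S1** (Geometric radius). *Let $\rho,\eta>0$ and $\xi\ge0$, put $\kappa=\eta/(\eta+\xi)$, and assume $\gamma=\kappa-\delta>0$ and $S_{k-1}(\rho)\ge1-\delta$. Suppose that level $k$ has a budget of $n=\lceil2\kappa M/\gamma\rceil$ calls and that its calls satisfy three conditions:*

- *Each subgoal lies within control distance $\rho$.*
- *A call that arrives either completes the pursuit or lowers the control distance to the goal by at least $\eta\rho$.*
- *A call that misses raises that distance by at most $\xi\rho$.*

*Then $S_k(\eta M\rho)\ge1-e^{-\kappa\gamma M}$.*

*Suppose further that $\eta M\in\mathbb N$, and that at every level $k$ this bound is at least $1-\delta$ and the conditions on calls hold with $\rho=r_0^\delta(\eta M)^{k-1}$. Then $r_K^\delta\ge r_0^\delta(\eta M)^K$.*

*Proof.* Let $z_t$ be the latent after $t$ calls, with $D(z_0,g)\le\eta M\rho$. Set $W_t=0$ if the pursuit has arrived by then, and otherwise

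$$W_t=\exp\!\Big(\frac{2\gamma\,D(z_t,g)}{(\eta+\xi)\rho}\Big)\ge1 .$$

Then $W_0\le e^{2\gamma\kappa M}$. A call multiplies $W$ by at most $e^{-2\gamma\kappa}$ if it arrives, and by at most $e^{-2\gamma\kappa}e^{2\gamma}$ if it misses. Given the past, it misses with probability at most $\delta$. Hence

$$\mathbb E W_{t+1}\le e^{-2\gamma\kappa+h(2\gamma)}\,\mathbb E W_t,\qquad h(s)=\ln(1-\delta+\delta e^{s}).$$

Since $h(0)=0$, $h'(0)=\delta$ and $h''=h'(1-h')\le\frac14$, we have $h(2\gamma)\le2\gamma\delta+\gamma^2/2$, which is Hoeffding's estimate [6]. The factor per call is therefore at most $e^{-3\gamma^2/2}$. Using $\gamma n\ge2\kappa M$,

$$\Pr[\text{no arrival}]\le\mathbb E W_n\le e^{2\gamma\kappa M-3\gamma^2n/2}\le e^{-\kappa\gamma M}.$$

Applying this bound at levels $1,\dots,K$ in turn gives $S_K\big(r_0^\delta(\eta M)^K\big)\ge1-\delta$. ∎

## B. Comparison with Closest Work

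Table S1 matches each step of the proof in [5] with its counterpart here.

**Table S1. Comparison of the two proofs.** One lemma and the law of exponents replace the first four steps.

| Step | He et al. [5] | This paper |
|---|---|---|
| Level 0 arrives | Descent on plan length | Lemma S1 |
| An upper level has a plan to the goal | Stepping stones, each reached by the induction hypothesis | $(G^a)^b=G^{ab}$ |
| An upper level arrives | Second descent, on subgoal count | Same lemma |
| No farther goal is reached | Count of primitive steps | Same lemma |
| Separation and cost | Folded path and count of searches | As in [5] |
| Stochastic landings | Count of misses, then Azuma–Hoeffding | One potential, no cited inequality |
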